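# An Elementary Proof of the Limit Theorem for Wasserstein Covariance

Claude

*Autonomous unpublished manuscript*

## Summary

The Wasserstein covariance matrix describes the dependence among the components of a random vector of densities. Petersen & Müller (2019) obtained a rate of convergence and a Gaussian limit for its sample version, allowing each density to be estimated from data. We derive their theorem, under the original assumptions, from one identity for the sample covariance of real numbers and the central limit theorem in finite dimensions. The identity accounts for centring and density estimation together, and no operators, empirical processes or U-statistics are needed. It also yields their result for continuously indexed densities. Because the density errors enter only through the Wasserstein distance of order one, histograms give asymptotic normality without smoothness conditions whenever the number of observations per density grows faster than the number of subjects.

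*Some key words:* Central limit theorem; Quantile function; Random density; Sample covariance; Wasserstein metric.

## 1. Introduction

In studies of brain connectivity or mortality, each subject may contribute several distributions, and one wishes to know how these vary together. Petersen & Müller (2019) introduced Wasserstein covariance for this purpose. Their main result, Theorem 1 below, states that the plug-in estimator from $n$ subjects has error $O_p(n^{-1/2}+b_N)$, where $b_N$ is the accuracy of the preliminary density estimates, and is asymptotically Gaussian if $n^{1/2}b_N\to0$. They interpret the target as the trace of a cross-covariance operator and defer the proofs to a supplement, which also treats the full covariance surfaces. That supplement is not part of the arXiv version and we have not seen it, so we cannot compare the two proofs line by line or exclude overlap in individual steps.

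Several techniques give limit theorems for quantities of this kind. Sample covariance operators are classically handled by the central limit theorem in Hilbert space (Dauxois et al., 1982). Dubey & Müller (2019) used empirical processes and an entropy condition to establish asymptotic normality of the sample Fréchet variance, which corresponds to a diagonal entry here. Dubey & Müller (2020) identified Wasserstein covariance as a case of metric covariance, whose expression through pairwise distances gives access to U-statistic theory (Hoeffding, 1948). For an analogous covariance on finite-dimensional manifolds, Soto et al. (2026) work from expansions of the sample Fréchet means. These results concern fully observed objects, so density estimation requires a further argument.

We use none of these techniques. At a fixed quantile level the estimator is the ordinary sample covariance of $n$ pairs of bounded numbers. We write it as an average of independent terms plus an explicit remainder, bound the expected remainder, and integrate over the level. Replacing the sample mean by the population mean is the textbook treatment of the sample variance (van der Vaart, 1998, Ch. 3), and it is also the strategy of Dubey & Müller (2019), the closest antecedent of our argument. We claim no novelty for this algebra. The contribution is to show that it suffices for the whole theorem, including density estimation, and that it needs less of the density estimator than was originally assumed.

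## 2. Wasserstein Covariance

### 2.1. Metrics and Quantile Functions

All distributions considered are concentrated on a compact interval $I$ of length $\ell$. For a density $f$ with distribution function $F$, the quantile function $F^{-1}(t)=\inf\{u:F(u)\ge t\}$ $(0<t<1)$ takes values in $I$. The Wasserstein distances of orders two and one are

$$
d_W(f,g)=\left[\int_0^1\{F^{-1}(t)-G^{-1}(t)\}^2\,dt\right]^{1/2},\qquad
d_1(f,g)=\int_0^1|F^{-1}(t)-G^{-1}(t)|\,dt .
$$

They satisfy $d_1\le d_W\le\ell$, the first inequality by Cauchy–Schwarz. Random quantile functions are bounded and, being left-continuous, jointly measurable, so expectations and integrals may be interchanged throughout.

### 2.2. Covariance Matrices and Kernels

Let $\mathfrak F=(\mathfrak F_1,\ldots,\mathfrak F_p)$ be a vector of random densities with quantile functions $X_1,\ldots,X_p$. The Wasserstein mean of $\mathfrak F_j$ has quantile function $\mu_j(t)=E\{X_j(t)\}$; denote its distribution function by $F_{\oplus,j}$.

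Petersen & Müller (2019) take the optimal transports from the means to $\mathfrak F_j$ and $\mathfrak F_k$, and move the first to the tangent space at the $k$th mean. The resulting displacements are $(X_j-\mu_j)\circ F_{\oplus,k}$ and $(X_k-\mu_k)\circ F_{\oplus,k}$. Wasserstein covariance is their expected inner product in $L^2(dF_{\oplus,k})$, which on substituting $t=F_{\oplus,k}(u)$ becomes

$$
(\Sigma_\oplus)_{jk}=\int_0^1\operatorname{cov}\{X_j(t),X_k(t)\}\,dt\qquad(j,k=1,\ldots,p). \tag{1}
$$

For a density-valued process $\mathcal F(y)$ $(0\le y\le1)$, the same formula applied to $\mathcal F(y)$ and $\mathcal F(z)$ defines the kernel $\Sigma_\oplus(y,z)$.

## 3. Estimation of Wasserstein Covariance

### 3.1. Density Estimation

Let $(f_{i1},\ldots,f_{ip})$ $(i=1,\ldots,n)$ be independent copies of $\mathfrak F$. Given these densities, independent observations $W_{ijr}\sim f_{ij}$ $(r=1,\ldots,N_{ij})$ are drawn, and an estimate $\hat f_{ij}$ is computed from the $(i,j)$th sample. The two assumptions of Petersen & Müller (2019) concern a class of densities $\mathcal D$ and the sample sizes.

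**Assumption 1.** Each $f\in\mathcal D$ is supported on a compact interval $D_f\subseteq I$. The estimate $\hat f$ from $N$ independent draws from $f$ is a density on $D_f$, and $\sup_{f\in\mathcal D}E\{d_W(f,\hat f)\}=O(b_N)$ for a sequence $b_N$ that decreases to zero.

**Assumption 2.** All $N_{ij}$ are at least $N=N(n)$, where $N\to\infty$ as $n\to\infty$.

We measure the accuracy of the density estimates by

$$
\delta_n=\max_{i,j}E\{d_1(f_{ij},\hat f_{ij})\}.
$$

### 3.2. Wasserstein Covariance Estimation

Let $X_{ij}$ and $\hat X_{ij}$ be the quantile functions of $f_{ij}$ and $\hat f_{ij}$. With $\hat X^c_{ij}=\hat X_{ij}-n^{-1}\sum_{m=1}^n\hat X_{mj}$, the estimator is

$$
(\hat\Sigma_\oplus)_{jk}=\int_0^1\frac1n\sum_{i=1}^n\hat X^c_{ij}(t)\hat X^c_{ik}(t)\,dt. \tag{2}
$$

Put $U_{ij}=X_{ij}-\mu_j$ and define $p\times p$ matrices by

$$
(Z_i)_{jk}=\int_0^1U_{ij}(t)U_{ik}(t)\,dt,\qquad \bar Z=\frac1n\sum_{i=1}^nZ_i .
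$$

The $Z_i$ are independent and identically distributed, their entries are bounded by $\ell^2$ in absolute value, and $E(Z_i)=\Sigma_\oplus$ by (1). The limit theory rests on a finite-sample comparison of $\hat\Sigma_\oplus$ with $\bar Z$. All proofs are in the Supplementary Material that follows § 5.

**Proposition 1.** *If all $f_{ij}$ and $\hat f_{ij}$ are supported in $I$, then for all $n$, $j$ and $k$,*

$$
E\,|(\hat\Sigma_\oplus-\bar Z)_{jk}|\le \ell^2/n+2\ell\,\delta_n .
$$

**Theorem 1** (Petersen & Müller, 2019). *Let $p$ be fixed, let each $\mathfrak F_j$ belong to $\mathcal D$ almost surely, and let Assumptions 1 and 2 hold. Then, in the Frobenius norm,*

$$
\|\hat\Sigma_\oplus-\Sigma_\oplus\|_F=O_p(n^{-1/2}+b_N).
$$

*If also $n^{1/2}b_N\to0$, then $n^{1/2}(\hat\Sigma_\oplus-\Sigma_\oplus)$ converges in distribution to a centred Gaussian matrix $\mathfrak C$, with*

$$
\operatorname{cov}(\mathfrak C_{jk},\mathfrak C_{j'k'})=\operatorname{cov}\{(Z_1)_{jk},(Z_1)_{j'k'}\}.
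$$

For continuously indexed densities, take $\mathfrak F_j=\mathcal F(y_j)$ on a grid that becomes finer with $n$. Formula (2) gives $\hat\Sigma_\oplus(y_j,y_k)$, and $\hat\Sigma_\oplus(y,z)$ is obtained by linear interpolation within each grid cell.

**Assumption 3.** The grid is $y_j=(j-1)/(p-1)$ $(j=1,\ldots,p)$, with $n/p=O(1)$.

**Assumption 4.** For some $L_1>0$, $|\Sigma_\oplus(y,z)-\Sigma_\oplus(y',z')|\le L_1(|y-y'|+|z-z'|)$ on $[0,1]^2$.

**Theorem 2.** *Let $\mathcal F(y)\in\mathcal D$ almost surely for each $y$, and let Assumptions 1–4 hold. Then*

$$
\sup_{0\le y,z\le1}E\big[\{\hat\Sigma_\oplus(y,z)-\Sigma_\oplus(y,z)\}^2\big]=O(n^{-1}+b_N^2),
$$

*and consequently*

$$
\int_0^1\!\!\int_0^1\{\hat\Sigma_\oplus(y,z)-\Sigma_\oplus(y,z)\}^2\,dy\,dz=O_p(n^{-1}+b_N^2).
$$

The second conclusion is Theorem 2 of Petersen & Müller (2019). Their fifth assumption, a fourth-moment condition, is omitted because it holds automatically for bounded quantile functions.

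## 4. Application to Histograms

For densities that are uniformly bounded above and below and have uniformly bounded derivatives, Petersen & Müller (2019) use an estimator with $b_N=N^{-1/3}$. The Gaussian limit then follows when $N=n^q$ with $q>3/2$, and they note that more smoothness permits smaller $q$. Proposition 1 involves only $d_1$, for which the parametric rate is attainable for every density on $I$. Hence any $q>1$ suffices.

**Corollary 1.** *Let the $f_{ij}$ be supported in $I$, let Assumption 2 hold, and let $\hat f_{ij}$ be the histogram on $I$ with $\lceil N_{ij}^{1/2}\rceil$ equal bins. Then the conclusions of Theorem 1 hold with $b_N=N^{-1/2}$, as do those of Theorem 2 under Assumptions 3 and 4. In particular, for fixed $p$ the Gaussian limit holds if $N/n\to\infty$.*

The densities need not be smooth or bounded away from zero, and their individual supports need not be known.

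## 5. Discussion

The proof is short because the quantile level is integrated out before any limit is taken. Taking limits of the covariance operators first would require an infinite-dimensional limit theorem and an additional argument for the trace, which is discontinuous in the Hilbert–Schmidt norm. For example, an orthogonal projection of rank $m$, divided by $m$, has trace one and norm $m^{-1/2}$.

The other approaches in § 1 reach an average of independent terms through Hoeffding's projection, an entropy bound or an expansion of the sample means. Here that step is the calculation of the variance of an average of real random variables. Density estimation contributes two more terms to the same identity. For Theorem 1 only their first moments are used, so the different samples may even be dependent, provided that each is a random sample from its own density.

We have considered only the plug-in estimator with $N\to\infty$. Sparse sampling calls for different methods; see Peng et al. (2026) and, for minimax estimation of the full quantile covariance surface, arXiv:2612.35086.

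## Supplementary Material

We use two limit results (van der Vaart, 1998, Ch. 2). The central limit theorem states that if $V_1,V_2,\ldots$ are independent and identically distributed in $\mathbb R^d$ with finite second moments, then $n^{-1/2}\sum_{i=1}^n\{V_i-E(V_1)\}$ converges in distribution to the centred, possibly degenerate, Gaussian law with the covariance of $V_1$. Slutsky's lemma states that adding an $o_p(1)$ term does not change a limit in distribution.

### S.1. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* For $a,b\in\mathbb R^n$ with averages $\bar a,\bar b$, the sample covariance

$$
c(a,b)=\frac1n\sum_i(a_i-\bar a)(b_i-\bar b)=\frac1n\sum_ia_i(b_i-\bar b)
$$

is symmetric, bilinear and unchanged when a constant is added to either argument.

Fix $t$ and suppress it. Put $e_{ij}=\hat X_{ij}-X_{ij}$ and $\bar U_j=n^{-1}\sum_iU_{ij}$, and let a dot denote the vector over $i$. Since $\hat X_{ij}=\mu_j+U_{ij}+e_{ij}$, the integrand of (2) is

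$$
\begin{aligned}
c(\hat X_{\cdot j},\hat X_{\cdot k})
&=c(U_{\cdot j},U_{\cdot k})+c(e_{\cdot j},\hat X_{\cdot k})+c(e_{\cdot k},U_{\cdot j})\\
&=\frac1n\sum_iU_{ij}U_{ik}-\bar U_j\bar U_k+\frac1n\sum_ie_{ij}\hat X^c_{ik}+\frac1n\sum_ie_{ik}(U_{ij}-\bar U_j).
\end{aligned}
$$

Each of $\hat X^c_{ik}$ and $U_{ij}-\bar U_j$ is a difference of two points of $I$, so it is at most $\ell$ in absolute value. Integration over $t$ therefore gives

$$
|(\hat\Sigma_\oplus-\bar Z)_{jk}|\le\int_0^1|\bar U_j\bar U_k|\,dt+\ell(\Delta_j+\Delta_k),
\qquad \Delta_j=\frac1n\sum_id_1(f_{ij},\hat f_{ij}). \tag{S1}
$$

For each $t$, $\bar U_j$ is an average of $n$ independent centred variables bounded by $\ell$. Hence $E|\bar U_j\bar U_k|\le E(\bar U_j^2+\bar U_k^2)/2\le\ell^2/n$. Also $E(\Delta_j)\le\delta_n$ for every $j$. Taking expectations in (S1) proves the claim. ∎

*Proof of Theorem 1.* Condition on $f_{ij}$ and use $d_1\le d_W$. By Assumptions 1 and 2 there is a constant $K$ such that, for all large $n$,

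$$
\delta_n\le K\max_{i,j}b_{N_{ij}}\le Kb_N. \tag{S2}
$$

Since $p$ is fixed, Proposition 1 and Markov's inequality give

$$
n^{1/2}(\hat\Sigma_\oplus-\Sigma_\oplus)=n^{-1/2}\sum_{i=1}^n\{Z_i-E(Z_1)\}+O_p(n^{-1/2}+n^{1/2}b_N).
$$

By the central limit theorem in $\mathbb R^{p\times p}$, the first term on the right converges in distribution to $\mathfrak C$. In particular it is $O_p(1)$, and division by $n^{1/2}$ gives the rate. If $n^{1/2}b_N\to0$, the remainder is $o_p(1)$ and Slutsky's lemma gives the Gaussian limit. ∎

### S.2. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By (S1), the absolute error at the grid point $(y_j,y_k)$ is at most

$$
|(\bar Z-\Sigma_\oplus)_{jk}|+\int_0^1|\bar U_j\bar U_k|\,dt+\ell\Delta_j+\ell\Delta_k .
$$

The first term has second moment at most $\ell^4/n$. So does the second, since it is bounded by $\ell^2$ and has mean at most $\ell^2/n$. Each $\Delta_j$ is an average of $n$ independent variables in $[0,\ell]$, so $E(\Delta_j^2)\le\delta_n^2+\ell^2/n$. The square of a sum of four terms is at most four times the sum of their squares. Thus the mean squared error at every grid point is at most $16\ell^4/n+8\ell^2\delta_n^2$.

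At any $(y,z)$, the estimate is a convex combination, with nonrandom weights, of the estimates at the corners of a cell containing $(y,z)$. By Assumption 4, the values of $\Sigma_\oplus$ at these corners are within $2L_1/(p-1)$ of $\Sigma_\oplus(y,z)$. Convexity of the square gives

$$
E\big[\{\hat\Sigma_\oplus(y,z)-\Sigma_\oplus(y,z)\}^2\big]\le\frac{32\ell^4}{n}+16\ell^2\delta_n^2+\frac{8L_1^2}{(p-1)^2}.
$$

The constant in (S2) does not depend on $p$, so by Assumption 3 the right side is $O(n^{-1}+b_N^2)$. Integration over $(y,z)$ and Markov's inequality give the second conclusion. ∎

*Proof of Corollary 1.* The preceding proofs use Assumption 1 only to place all supports in $I$ and to obtain (S2). It is therefore enough to show that $\delta_n=O(N^{-1/2})$.

Consider $m$ independent observations from a density $f$ on $I$, with empirical distribution function $F_m$. Almost surely, the distribution function of the histogram agrees with $F_m$ at every bin endpoint. At each level the two quantiles thus lie in the same closed bin, and they differ by at most $\ell m^{-1/2}$.

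The remaining step is classical (Bobkov & Ledoux, 2019). Computing the area between the graphs of $F_m$ and $F$ in two ways, and using the binomial variance, gives

$$
E\int_0^1|F_m^{-1}(t)-F^{-1}(t)|\,dt=\int_IE|F_m(u)-F(u)|\,du
\le\int_I\left[\frac{F(u)\{1-F(u)\}}{m}\right]^{1/2}du\le\frac{\ell}{2m^{1/2}} .
$$

Apply both bounds conditionally on $f_{ij}$, with $m=N_{ij}\ge N$, to obtain $\delta_n\le(3/2)\ell N^{-1/2}$. ∎
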